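# A Short Proof of Finite Convergence of a Generalized Newton Method for Absolute Value Equations with a Regular Interval Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract** Zhang and Wei proved that their hybrid of semismooth and smoothing Newton steps solves the absolute value equation $Ax-|x|=b$ in finitely many iterations, from any starting point, when the interval matrix $[A-I,A+I]$ is regular. We give a short, self-contained proof of this theorem for the same algorithm under the same assumptions. Termination is proved directly, without first showing that a solution exists, that the iterates are bounded, or that they converge. No complementarity theory or general convergence theorem is used.

**Keywords** Absolute value equation · Interval matrix · Generalized Newton method · Finite termination

## 1 Introduction

Given $A\in R^{n\times n}$ and $b\in R^n$, the absolute value equation (AVE) asks for $x\in R^n$ with

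$$Ax-|x|=b, \tag{1}$$

where $|x|=(|x_1|,\dots,|x_n|)^T$. It is closely tied to the linear complementarity problem (LCP) [1, 2] and to linear interval equations [3]. A survey is given in [4].

Mangasarian [5] applied the semismooth Newton method [6] to (1). This iteration is known to terminate under conditions such as $\|A^{-1}\|<1/3$; see Guo [7]. Zhang and Wei [8] combined it with the smoothing Newton method of Chen, Qi and Sun [9]. Their main result, Theorem 2.1 of [8], gives global and finite convergence whenever $[A-I,A+I]$ is regular. Chen and Ye [10] had earlier obtained finite termination of a related smoothing method for affine box-constrained variational inequalities.

The proof in [8], which is the only proof of that theorem we know, has four stages.

1. A unique solution is obtained from an LCP reformulation [1], a theorem of Rohn relating regularity to P-matrices [3], and the solvability theorem for P-matrix LCPs [2].
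2. The level sets of the residual are shown to be bounded.
3. Lemma 3.1 and Theorem 3.1 of [9] are invoked to show that the line search ends, the iterates stay in a level set, and the residuals tend to zero.
4. An accumulation point argument shows that the iterates approach the solution, so that their signs eventually make a semismooth step exact.

In Sect. 2 we start from exactness, stated in a form that does not presuppose a solution: below a fixed residual threshold, the semismooth step solves (1). An infinite run would have to stay above this threshold. It could then change its smoothing parameter only finitely often, after which every step would lower one nonnegative function by a fixed amount. This is impossible. The argument removes the first two stages and the accumulation point argument, and it replaces the imported convergence theory by one line search estimate. Existence of a solution follows from termination.

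Several ingredients have precedents. One-step exactness near a solution was proved for the LCP by Fischer and Kanzow [11], and for the AVE in Lemma 2.1 of [8] and Proposition 8 of [7]. Roubal [12] proves exactness at small residuals for affine mixed complementarity problems. Deng [13], in proving finite termination for least squares with polyhedral penalties, sorts finitely many polyhedra by whether they contain the origin, a device close to that of our Lemma 2.1. The inequalities maintained by the parameter updates come from the analysis in [9], and the lower bound on the stepsize follows the classical reasoning of Armijo [14]. Our contribution is to combine these ideas so that no existence or asymptotic convergence theory is needed.

We use the following notation. The Euclidean norm and its induced matrix norm are written $\|\cdot\|$, and $\operatorname{sign}(x)\in\{-1,0,1\}^n$ is the vector of signs of $x$. The interval matrix $[A-I,A+I]$ is the set of all $A-D$ with $D$ diagonal and $|D_{ii}|\le1$ for each $i$. It is *regular* if all its members are nonsingular. As in [8], arithmetic is exact in the convergence analysis.

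## 2 Generalized Newton Method

In this section $[A-I,A+I]$ is assumed to be regular. Put

$$F(x)=Ax-|x|-b,\qquad M=\max\{\|B^{-1}\| : B\in[A-I,A+I]\}.$$

The maximum exists because inversion is continuous on this compact set.

For $x\in R^n$, let $D_x$ be any diagonal matrix such that

$$(D_x)_{ii}=\operatorname{sign}(x_i)\ \text{ if } x_i\ne0,\qquad (D_x)_{ii}\in[-1,1]\ \text{ if } x_i=0. \tag{2}$$

The semismooth Newton step from $x$ leads to $(A-D_x)^{-1}b$.

**Lemma 2.1** *There is $\gamma>0$ such that, if $\|F(x)\|<\gamma$, then $(A-D_x)^{-1}b$ solves* (1) *for every choice of $D_x$.*

*Proof* For $s\in\{-1,0,1\}^n$, consider the closed cone

$$K_s=\{y\in R^n : y_i=s_i|y_i|\ \text{ for all } i\}.$$

If $\operatorname{sign}(x)=s$, then $x\in K_s$ and $D_xy=|y|$ for all $y\in K_s$. Hence

$$F(y)=(A-D_x)y-b\qquad (y\in K_s). \tag{3}$$

Each $F(K_s)$ is therefore closed, being the image of a closed set under an invertible affine map. There are finitely many of these sets, so we can choose $\gamma>0$ such that each one not containing $0$ has distance at least $\gamma$ from $0$.

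If $\|F(x)\|<\gamma$ and $s=\operatorname{sign}(x)$, it follows that $F(y)=0$ for some $y\in K_s$. By (3), $y=(A-D_x)^{-1}b$. □

We smooth $F$ as in [8, 15]. Let $p$ be any probability density on $R$ with $\kappa=\int_R|s|p(s)\,ds<\infty$, and put $c=\sqrt n\,\kappa>0$. For $\epsilon>0$, define

$$Q(t,\epsilon)=\int_R|t-\epsilon s|\,p(s)\,ds,\qquad f(x,\epsilon)=Ax-\big(Q(x_1,\epsilon),\dots,Q(x_n,\epsilon)\big)^T-b.$$

The next lemma is Lemma 2.2 of [8], with the added observation that the Jacobian is uniformly continuous.

**Lemma 2.2** *Fix $\epsilon>0$.*

(i) *$\|f(x,\epsilon)-F(x)\|\le c\epsilon$ for all $x$.*

(ii) *The Jacobian $f_x(\cdot,\epsilon)$ exists, takes values in $[A-I,A+I]$, and is uniformly continuous on $R^n$.*

*Proof* The triangle inequality gives $|Q(t,\epsilon)-|t||\le\kappa\epsilon$, and (i) follows. Let $P$ be the distribution function of $p$. By dominated convergence,

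$$Q_t(t,\epsilon)=\int_R\operatorname{sign}(t-\epsilon s)\,p(s)\,ds=2P(t/\epsilon)-1\in[-1,1]. \tag{4}$$

Since $P$ is continuous and has finite limits at $\pm\infty$, it is uniformly continuous. This gives (ii). □

We now restate the algorithm of [8], writing $\theta_k(x)=\frac12\|f(x,\epsilon_k)\|^2$.

**Algorithm 2.1** (Zhang and Wei) Fix $\rho,\alpha,\eta\in(0,1)$, $\sigma\in(0,\frac12(1-\alpha))$ and $x^0\in R^n$. Set $\beta_0=\|F(x^0)\|$ and $\epsilon_0=\alpha\beta_0/(2c)$. Iteration $k=0,1,\dots$ proceeds as follows.

*Step 1.* Compute $\hat x^{k+1}=(A-D_{x^k})^{-1}b$ with any $D_{x^k}$ as in (2). If $\|F(\hat x^{k+1})\|\le\eta\beta_k$, accept $x^{k+1}=\hat x^{k+1}$ and skip Step 2.

*Step 2.* Compute $d^k=-f_x(x^k,\epsilon_k)^{-1}F(x^k)$. Set $x^{k+1}=x^k+t_kd^k$, where $t_k$ is the largest $t\in\{1,\rho,\rho^2,\dots\}$ with

$$\theta_k(x^k+td^k)-\theta_k(x^k)\le-\sigma t\|F(x^k)\|^2. \tag{5}$$

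*Step 3.* Stop if $F(x^{k+1})=0$. Otherwise test whether

$$\|F(x^{k+1})\|\le\max\{\eta\beta_k,\ \alpha^{-1}\|F(x^{k+1})-f(x^{k+1},\epsilon_k)\|\}. \tag{6}$$

If so, perform the *update*

$$\beta_{k+1}=\|F(x^{k+1})\|,\qquad \epsilon_{k+1}=\min\Big\{\frac{\alpha\beta_{k+1}}{2c},\ \frac{\epsilon_k}{2}\Big\}. \tag{7}$$

If not, keep $\beta_{k+1}=\beta_k$ and $\epsilon_{k+1}=\epsilon_k$.

The following estimate depends on $x^k$ only through its residual. This is why we need no bound on the iterates.

**Lemma 2.3** *Let $\mu=(1-\alpha-\sigma)/4\in(0,1)$. For each $\epsilon>0$ there is $h=h(\epsilon)>0$ with the following property. If $\epsilon_k=\epsilon$ and*

$$r:=\|F(x^k)\|>0,\qquad \|F(x^k)-f(x^k,\epsilon_k)\|\le\alpha r, \tag{8}$$

*then Step 2 is well defined and*

$$\theta_k(x^k+t_kd^k)\le\theta_k(x^k)-\sigma\rho\min\{\mu r^2,\,hr\}. \tag{9}$$

*Proof* By Lemma 2.2(ii), we can choose $h>0$ such that

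$$\|f_x(y,\epsilon)-f_x(x,\epsilon)\|\le\mu/M\qquad\text{whenever } \|y-x\|\le Mh. \tag{10}$$

By the same lemma, $d^k$ exists and $\|d^k\|\le Mr$. Abbreviate $F=F(x^k)$ and $f=f(x^k,\epsilon)$, and let $0<t\le\tau:=\min\{\mu,h/r\}$. Then $\|td^k\|\le Mh$, so (10) and the mean value inequality give

$$f(x^k+td^k,\epsilon)=f+t(e-F)\qquad\text{for some } e \text{ with } \|e\|\le\mu r.$$

We have $\|e-F\|\le2r$, and (8) gives $\|f\|\le2r$ and $f^TF\ge(1-\alpha)r^2$. Therefore

$$
\begin{aligned}
\theta_k(x^k+td^k)-\theta_k(x^k)&=t\,f^T(e-F)+\tfrac12t^2\|e-F\|^2\\
&\le tr^2\big(2\mu-(1-\alpha)+2t\big)\le-\sigma tr^2.
\end{aligned}
$$

Thus (5) holds for all $t\in(0,\tau]$. As $\tau<1$, the line search ends with $t_k\ge\rho\tau$. Inserting this in (5) yields (9). □

**Theorem 2.1** (Zhang and Wei) *Let $[A-I,A+I]$ be regular and let $b\in R^n$. Then* (1) *has exactly one solution. For every $x^0\in R^n$, Algorithm* 2.1 *is well defined and stops at this solution after finitely many iterations.*

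*Proof* If $F(x^0)=0$, then Step 1 returns and accepts $x^0$, and the algorithm stops. Assume $F(x^0)\neq0$.

*The algorithm is well defined.* Suppose that iteration $k$ is reached. By the initialization and Step 3,

$$F(x^k)\ne0,\qquad 0<c\epsilon_k\le\alpha\beta_k/2. \tag{11}$$

If $k=0$ or an update has just occurred, then $\beta_k=\|F(x^k)\|$, so (8) follows from (11) and Lemma 2.2(i). Otherwise (8) holds because test (6) has just failed. Hence iteration $k$ can be carried out: Step 1 by regularity, and Step 2 by Lemma 2.3.

*The algorithm stops.* Suppose it does not. A solution found in Step 1 would be accepted and would end the run, so Lemma 2.1 gives $\|F(x^k)\|\ge\gamma$ for all $k$. Each $\beta_k$ is one of these residuals, so $\beta_k\ge\gamma$ too. But $\beta_k$ changes only at updates, where (6), Lemma 2.2(i) and (11) give

$$\beta_{k+1}\le\max\{\eta\beta_k,\ c\epsilon_k/\alpha\}\le\max\{\eta,\tfrac12\}\,\beta_k. \tag{12}$$

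There are therefore only finitely many updates.

From some iteration on, then, $\epsilon_k$ is a constant $\epsilon$ and $\theta_k$ is a fixed function $\theta\ge0$. All these iterations use Step 2, because acceptance in Step 1 implies (6) and causes an update. By Lemma 2.3, each of them lowers $\theta$ by at least

$$\sigma\rho\min\{\mu\gamma^2,\ h(\epsilon)\gamma\}>0.$$

This contradicts $\theta\ge0$. So the algorithm stops, and by Step 3 its last iterate solves (1).

*The solution is unique.* Let $x$ and $y$ solve (1). Since $\big||x_i|-|y_i|\big|\le|x_i-y_i|$, we can write $|x|-|y|=D(x-y)$ with $D$ diagonal and $|D_{ii}|\le1$. Then $(A-D)(x-y)=0$, and regularity gives $x=y$. □

**Remark 2.1** Under two further assumptions, the same argument gives an explicit iteration bound. Suppose that $p$ is bounded by a constant $\bar p$ and that $\eta\le\frac12$. Both hold in the experiments of [8]. Let $\beta_0>0$.

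By (4), $f_x(\cdot,\epsilon)$ is Lipschitz with constant $2\bar p/\epsilon$, so (10) holds with $h=\mu\epsilon/(2\bar pM^2)$. By (7), (12) and induction, $\epsilon_k=\alpha\beta_k/(2c)$ for every $k$.

Call a maximal block of iterations with a common value $\beta_k=\beta$ a *phase*. A phase starts with $\|F(x^k)\|=\beta$, so that $\theta_k(x^k)\le2\beta^2$ by (8). All its iterates satisfy $\|F(x^k)\|\ge\eta\beta$, and all its iterations except possibly the last use Step 2. By (9), its length is at most

$$N=1+\frac{2}{\sigma\rho\mu\eta}\max\Big\{\frac1\eta,\ \frac{4c\bar pM^2}{\alpha}\Big\}.$$

Each update at least halves $\beta$, and by Lemma 2.1 a phase with $\beta<\gamma$ is the last. The algorithm therefore stops within

$$N\big(2+\max\{0,\log_2(\beta_0/\gamma)\}\big)$$

iterations. Here $N$ and $\gamma$ do not depend on $x^0$. They do depend on the problem data, and no polynomial complexity bound is claimed.

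## 3 Conclusions

When $[A-I,A+I]$ is regular, finite termination of the method of Zhang and Wei follows from a residual threshold for the semismooth step and a uniform decrease estimate for the smoothing step. The proof covers every density, parameter choice and generalized Jacobian allowed in [8], and it establishes unique solvability of (1) along the way. Since the algorithm is unchanged, we refer to [8] for numerical experiments.
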